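# Sharp Thresholds for the Generic Uniqueness of KKT Multipliers in Multiobjective Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bigi and Castellani characterized the uniqueness of the KKT multipliers of a multiobjective program by a regularity condition, $(SMFRC)$, which also yields a second order necessary condition with fixed multipliers. We determine how restrictive it is for programs with $n$ variables, $\ell$ objectives, $m$ inequalities and $p$ equalities, when the constraints are $C^2$ and have linearly independent active gradients. First, we construct perturbations of any $C^2$ objectives, arbitrarily small in $C^1$ and bounded in $C^2$, after which every local vector minimum point in a given compact set either satisfies $(SMFRC)$ or has no nonzero descent direction. Next, we give strongly convex programs for which no such perturbation is small in $C^2$. For $\ell\ge2$ and $0\le\alpha<1$, we deduce that $(SMFRC)$ holds at all local vector minimum points, for all such constraints and Baire generic objectives in the little Hölder space $C^{1,\alpha}$, if and only if $n\ge\ell+m+p-1$. For $C^2$ objectives the threshold is $n\ge2\ell+m+p-3$.

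**Keywords:** Multiobjective programming; uniqueness of multipliers; generic properties; second order optimality conditions.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R^\ell$ be of class $C^1$, and let $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^p$ be of class $C^2$. We study the program

$$\min\nolimits_{\operatorname{int}\mathbb R^\ell_+}f(x)\quad\text{subject to}\quad x\in X:=\{x:\ g(x)\le0,\ h(x)=0\}.\tag{1}$$

The components of $f,g,h$ are indexed by $K,I,J$, and $I(x):=\{i\in I:g_i(x)=0\}$. A point $x\in X$ is a *local vector minimum point* if no feasible $x'$ near $x$ has $f_k(x')<f_k(x)$ for all $k\in K$. Throughout the paper we assume

$(LICQ)$: at every $x\in X$, the gradients $\nabla g_i(x)$, $i\in I(x)$, and $\nabla h_j(x)$, $j\in J$, are linearly independent.

Put $G:=(f,g,h)$ and $N:=\ell+m+p$, and write vectors of $\mathbb R^N$ as $y=(\theta,\lambda,\mu)$. The KKT multipliers and the descent directions at $x\in X$ form the sets

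$$M_+(x):=\Big\{y:\ \nabla G(x)^Ty=0,\ \ \theta\ge0,\ \ \lambda\ge0,\ \ \lambda_ig_i(x)=0\ (i\in I),\ \ \sum_k\theta_k=1\Big\},$$

$$D(x):=\{v:\ \nabla f(x)v\le0,\ \ \nabla g_i(x)v\le0\ (i\in I(x)),\ \ \nabla h(x)v=0\}.$$

The point $x$ is *stationary* if $M_+(x)\ne\emptyset$, as is the case at every local vector minimum point. Extending the scalar result of Kyparisis [9], Bigi and Castellani [3] introduced the following condition.

**Definition 1.1** Let $y\in M_+(x)$, $K_+:=\{k:\theta_k>0\}$ and $I_+:=\{i:\lambda_i>0\}$. The condition $(SMFRC)$ holds at $x$ if, for every $s\in K_+$,

- the gradients at $x$ of $f_k$, $k\in K_+\setminus\{s\}$, of $g_i$, $i\in I_+$, and of $h_j$, $j\in J$, are linearly independent;
- some $w$ orthogonal to them satisfies $\nabla f_k(x)w<0$ for $k\notin K_+$ and $\nabla g_i(x)w<0$ for $i\in I(x)\setminus I_+$.

**Theorem 1.1** ([3, Theorem 2.1]) *At a stationary point $x$, the set $M_+(x)$ is a singleton if and only if $(SMFRC)$ holds.*

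Under $(LICQ)$, their second order rule reads as follows.

**Theorem 1.2** ([2], [3, Theorem 3.1]) *If $f$ is $C^2$ and $x$ is a local vector minimum point, then for every $v\in D(x)$ some $y\in M_+(x)$ satisfies*

$$y\cdot\nabla^2G(x)(v,v)\ge0.\tag{2}$$

Hence, under $(SMFRC)$, one multiplier satisfies (2) for all descent directions [3, Theorem 3.2]. Conclusions of this kind may fail when multipliers are not unique (see [1]). Since (2) is trivial when $D(x)=\{0\}$, an improvement of that theorem can only concern the following points.

**Definition 1.2** A stationary point $x$ is *degenerate* if $(SMFRC)$ fails at $x$ and $D(x)\ne\{0\}$.

The usual way to exclude them is the corank one condition of Smale [12], obtained by transversality. For strongly convex unconstrained programs of class $C^2$, it holds after almost every linear perturbation when $n>2\ell-4$ [7, 8]. Generic smooth objectives on a fixed feasible set were studied by Wan [13].

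We show that this dimension restriction disappears if the second derivatives of the perturbation are only required to be bounded. For $C^2$ data and all $n,\ell,m,p$, such perturbations remove every degenerate local vector minimum point from a given compact set (Theorem 2.1). "Bounded" cannot be replaced by "small" (Theorem 3.1). As a result, generic uniqueness tolerates about twice as many objectives below $C^2$ as in $C^2$ (Theorem 4.2).

Pareto sets of convex quadratic functions are known to have singular points (see [11]). The following example shows how one can be removed.

**Example 1.1** Let $n=2$, $\ell=3$, $m=p=0$ and

$$f_1=|x|^2+x_2,\qquad f_2=|x|^2-\tfrac12x_2+\tfrac12x_1x_2,\qquad f_3=|x|^2-\tfrac12x_2-\tfrac12x_1x_2.$$

The origin is a degenerate vector minimum point: $M_+(0)$ is a segment and $(1,0)\in D(0)$. The proof of Theorem 3.1 will show that such a point survives every $C^2$-small perturbation.

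For $0<\delta<1$, put $\psi=x_2+4\delta x_1$ and $\varphi=-\delta\sqrt{\psi^2+\delta^6}$. Add $(\varphi,\varphi+\delta x_1^2,\varphi-\delta x_1^2)$ to $f$; this perturbation tends to zero in $C^1$ on bounded sets as $\delta\to0$. The gradients of $2f_1-f_2-f_3$ and $f_2-f_3$ become $(0,3)$ and $(\psi,x_1)$, so two distinct multipliers can exist only where $\psi=0$. At a stationary point on that line, all three objectives have zero first derivative and negative second derivative with respect to $x_1$. Thus, every local vector minimum point now has unique multipliers. Here the second derivatives blow up as $\delta\to0$, which the general construction avoids.

## 2 Removing degenerate minimum points

We write $|\cdot|$ for Euclidean and operator norms. Maps with values in $\mathbb R^\ell$ are padded with zeros when added to maps with values in $\mathbb R^N$. We denote by $(1_e)$ the program (1) with $f$ replaced by $f+e$.

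We first replace degeneracy by a closed condition. For $\emptyset\neq S\subseteq K$ and $A\subseteq I$, let

$$W_{S,A}:=\Big\{(\theta,\lambda,\mu):\ \theta_k=0\ (k\notin S),\ \ \lambda_i=0\ (i\notin A),\ \ \sum_k\theta_k=0\Big\}.$$

**Definition 2.1** Let $M$ be an $N\times n$ matrix and let $W\subseteq\mathbb R^N$, $U\subseteq\mathbb R^n$ be subspaces. A unit vector $v\in U$ is *$(W,U)$-singular for $M$* if $Mv\perp W$ and some unit vector $\xi\in W$ satisfies $M^T\xi\perp U$. It is *singular at $x\in X$ for $M$* if it is $(W_{S,A},\mathbb R^n)$-singular for $M$, for some $S$ and some $A\subseteq I(x)$.

These conditions are closed in $(M,v)$ and $(x,M,v)$, respectively.

**Lemma 2.1** *If $x$ is degenerate, every unit vector $v\in D(x)$ is singular at $x$ for $\nabla G(x)$.*

**Proof.** Take $y\ne y'$ in $M_+(x)$, and let $S$ and $A$ be the supports of $\theta+\theta'$ and $\lambda+\lambda'$. The number $(y+y')\cdot\nabla G(x)v=0$ is a sum of nonpositive terms. Hence $\nabla f_k(x)v=0$ for $k\in S$ and $\nabla g_i(x)v=0$ for $i\in A$, so $\nabla G(x)v\perp W_{S,A}$. Now take $\xi=(y-y')/|y-y'|$. □

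Our aim is to make all objectives strongly concave along singular directions. The next lemma provides hypersurfaces transversal to these directions, like the line $\psi=0$ in Example 1.1. Call a subspace $W\subseteq\mathbb R^N$ *balanced* if its nonzero elements satisfy $\theta\ne0$ and $\sum_k\theta_k=0$.

**Lemma 2.2** *Let $P:\mathbb R^n\to\mathbb R^N$ be polynomial, $d>\max\{1,\deg P\}$, $W$ balanced and $U\subseteq\mathbb R^n$ a subspace. For every $H$ in an open dense set of homogeneous polynomial maps $\mathbb R^n\to\mathbb R^\ell$ of degree $d$, there is a finite set $\Psi$ of polynomials with the following property. If $v$ is $(W,U)$-singular for $\nabla(P+H)(z)$, then some $\psi\in\Psi$ satisfies*

$$\psi(z)=0,\qquad\nabla\psi(z)v\ne0.\tag{3}$$

**Proof.** We may assume that $W$ and $U$ are nonzero. Let $\zeta_1,\dots,\zeta_s$ be a basis of $W$, write $z=(u,w)\in U\times U^\perp$, and set

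$$F_i(z):=\zeta_i\cdot(P+H)(z),\qquad \widetilde H_i(u):=\zeta_i\cdot H(u,0).$$

The $\theta$-parts of the $\zeta_i$ are linearly independent. Therefore $H\mapsto(\widetilde H_1,\dots,\widetilde H_s)$ maps onto the $s$-tuples of forms of degree $d$ on $U$. By Bertini's theorem, general hypersurfaces in complex projective space meet transversally. Thus, for an open dense set of $H$, the gradients of the $\widetilde H_i$ are linearly independent at each of their common complex zeros $u\ne0$, if there are any. Fix such an $H$ and put

$$Z:=\{z\in\mathbb R^n:\operatorname{rank}\nabla_uF(z)<s\},\qquad\Phi(z):=(F(z),w).$$

If $v$ is $(W,U)$-singular for $\nabla(P+H)(z)$, then $z\in Z$ and $\nabla\Phi(z)v=0$.

We claim that $\Phi$ has finite fibres on $Z$. For fixed $c$ and $w$, consider the complex algebraic set

$$\{u:\ F(u,w)=c,\ \operatorname{rank}\nabla_uF(u,w)<s\}.$$

Suppose that it contains a sequence with $|u_\nu|\to\infty$, and divide $F$ by $|u_\nu|^d$ and $\nabla_uF$ by $|u_\nu|^{d-1}$. A limit point of $u_\nu/|u_\nu|$ is then a common zero of the $\widetilde H_i$ with dependent gradients, which is impossible. A bounded complex algebraic set is finite, and the claim follows.

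Let $Y\subseteq Z$ be a nonempty real algebraic set, and let $\Psi_Y$ be a finite set generating the ideal of all polynomials vanishing on $Y$. Let $Y'$ be the algebraic subset of $Y$ where the rows of $\nabla\Phi$ and the gradients $\nabla\psi$, $\psi\in\Psi_Y$, together have rank less than $n$.

By Whitney's theorem [10, Theorem 2.3], the points of $Y$ where the $\nabla\psi$ attain their maximal rank on $Y$ form a nonempty manifold, whose tangent spaces are the common kernels of the $\nabla\psi$. If $Y'=Y$, the restriction of $\Phi$ to this manifold is nowhere an immersion. Near a point where its rank is maximal, the rank theorem then gives infinite fibres. Hence $Y'\ne Y$.

By Hilbert's basis theorem, the chain $Z\supset Z'\supset Z''\supset\cdots$ reaches the empty set. Let $\Psi$ be the union of the corresponding sets $\Psi_Y$. Each $z\in Z$ belongs to some $Y\setminus Y'$, where $v\ne0$ and $\nabla\Phi(z)v=0$ imply (3) for some $\psi\in\Psi_Y$. □

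Let $\Gamma:=[0,1]^n$. Let $\mathcal A(\varepsilon)$ be the set of $C^\infty$ maps $e:\mathbb R^n\to\mathbb R^\ell$ with compact support in $(-1,2)^n$ such that

$$|\nabla e(z)|\le\varepsilon,\qquad\nabla^2e_k(z)(v,v)\le|v|^2\qquad\text{for all }z,\ v,\ k.$$

**Lemma 2.3** *Let $q\in C^\infty(\mathbb R^n,\mathbb R^\ell)$ and $\varepsilon,C>0$. Let finitely many triples $(P_j,W_j,U_j)$ be given, with $P_j$ polynomial and $W_j$ balanced. There is $e\in\mathcal A(\varepsilon)$ such that*

$$\nabla^2e_k(z)(v,v)<-C,\qquad k\in K,\tag{4}$$

*whenever $z\in\Gamma$ and $v$ is $(W_j,U_j)$-singular for $\nabla(P_j+q+e)(z)$ for some $j$.*

**Proof.** Take a smooth function $0\le\chi\le1$, equal to $1$ near $\Gamma$, with compact support in $(-1,2)^n$. Choose a polynomial map $\hat q$ close to $q$ in $C^2([-1,2]^n)$. Then choose a small $H$ for which Lemma 2.2 applies to all triples $(P_j+\hat q,W_j,U_j)$, and let $\Psi$ be the union of the resulting finite sets. We can arrange that $e^0:=\chi(\hat q+H-q)$ satisfies

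$$|\nabla e^0|\le\varepsilon/2,\qquad|\nabla^2e^0_k|\le1/2.$$

Let $E$ be the compact set of pairs $(z,v)$ such that $z\in\Gamma$ and $v$ is $(W_j,U_j)$-singular for $\nabla(P_j+q+e^0)(z)$ for some $j$. Since $q+e^0=\hat q+H$ near $\Gamma$, each such pair satisfies (3) for some $\psi\in\Psi$.

Enumerate $\Psi\times\{1,2,\dots\}$ as $(\psi_i,a_i)$, $i\ge1$, and put

$$\varphi_i:=\chi\,\sigma_i(\psi_i),\qquad\sigma_i(s):=-\delta_i\sqrt{s^2+(\delta_i/a_i)^2}.$$

The function $\sigma_i$ is concave, with $|\sigma_i'|\le\delta_i$, $\sigma_i'(0)=0$ and $\sigma_i''(0)=-a_i$. As $\delta_i\to0$, we have, uniformly,

$$\nabla\varphi_i=O(\delta_i),\qquad\nabla^2\varphi_i(v,v)=\chi\,\sigma_i''(\psi_i)(\nabla\psi_i\,v)^2+O(\delta_i)|v|^2.$$

We can therefore fix $\delta_i>0$ so that $|\nabla\varphi_i|\le2^{-i-1}\varepsilon/\ell$ and $\nabla^2\varphi_i(v,v)\le2^{-i-1}|v|^2$.

If $z\in\Gamma$ and $\psi_i(z)=0$, then $\nabla^2\varphi_i(z)(v,v)=-a_i(\nabla\psi_i(z)v)^2$. Hence the open sets

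$$\{(z,v):\ \nabla^2\varphi_i(z)(v,v)<-C-1\}$$

cover $E$, and those with $i\le i_0$ suffice for some $i_0$. Set $e_k:=e^0_k+\sum_{i\le i_0}\varphi_i$ for all $k$. Then $e\in\mathcal A(\varepsilon)$, and (4) holds on $E$.

Finally, all components of $e-e^0$ coincide, and $\sum_k\theta_k=0$ on each $W_j$. Replacing $e^0$ by $e$ therefore leaves the singular vectors unchanged. □

The bound on the second derivatives will come from the next lemma: finitely many perturbations serve at all places and all small scales.

**Lemma 2.4** *Let $f$ be $C^2$, $Q\subseteq X$ compact, $q\in C^\infty(\mathbb R^n,\mathbb R^\ell)$ and $\varepsilon,C>0$. There are $\rho>0$ and a finite set $\mathcal E\subset\mathcal A(\varepsilon)$ with the following property. For every $a\in\mathbb R^n$ and $0<t\le\rho$, some $e\in\mathcal E$ satisfies (4) whenever $z\in\Gamma$, $x=a+tz\in Q$, and $v$ is singular at $x$ for*

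$$\nabla G(x)+t\big(\nabla q(z)+\nabla e(z)+R\big)\tag{5}$$

*for some $\ell\times n$ matrix $R$ with $|R|\le\rho$.*

**Proof.** Let $e^1,e^2,\dots$ be dense in $\mathcal A(\varepsilon)$ for the $C^2$ norm. Suppose that, for each $\nu$, the property fails for $\rho=1/\nu$ and $\mathcal E=\{e^1,\dots,e^\nu\}$ at some $(a_\nu,t_\nu)$. The cube $a_\nu+t_\nu\Gamma$ meets $Q$, so we may assume that $a_\nu\to\bar a\in Q$.

We associate a limit triple with each of the finitely many spaces $W^\circ=W_{S,A}$ with $A\subseteq I(\bar a)$. Let $\Pi$ be the orthogonal projector onto $W^\circ$, and take a singular value decomposition

$$M_\nu:=t_\nu^{-1}\,\Pi\,\nabla G(a_\nu)=\sum_is_i^\nu\,\eta_i^\nu(u_i^\nu)^T,$$

with orthonormal systems $\eta_i^\nu\in W^\circ$ and $u_i^\nu\in\mathbb R^n$. Along a subsequence, $\eta_i^\nu\to\eta_i$, $u_i^\nu\to u_i$ and $s_i^\nu\to s_i\in[0,\infty]$. Define

$$W:=W^\circ\cap\{\eta_i:s_i=\infty\}^\perp,\qquad U:=\{u_i:s_i=\infty\}^\perp,\qquad L:=\sum_{s_i<\infty}s_i\eta_iu_i^T,$$

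and $P(z):=Lz+\frac12\nabla^2G(\bar a)(z,z)$. We use two facts.

(a) Every $\zeta\in W$ is a limit of vectors $\zeta_\nu\in W^\circ$ with $M_\nu^T\zeta_\nu\to L^T\zeta$. Every $w\in U$ is a limit of vectors $w_\nu$ with $M_\nu w_\nu\to Lw$. Indeed, it suffices to remove the components along the $\eta_i^\nu$, respectively the $u_i^\nu$, with $s_i=\infty$.

(b) If $\xi_\nu\in W^\circ$ tends to $\xi$ and $M_\nu^T\xi_\nu$ is bounded, then $\xi\in W$. If $v_\nu\to v$ and $M_\nu v_\nu$ is bounded, then $v\in U$. Indeed, those same components must tend to zero.

For $\zeta\in W$, fact (a) gives $\nabla G(\bar a)^T\zeta=\lim t_\nu M_\nu^T\zeta_\nu=0$. By $(LICQ)$, the $\theta$-part of $\zeta$ vanishes only if $\zeta=0$. Thus $W$ is balanced.

Apply Lemma 2.3 to all these triples $(P,W,U)$. Its conclusion is a $C^2$-open condition on $e$, because singularity is closed and $(z,v)$ ranges in a compact set. We may therefore take $e$ from the sequence $e^1,e^2,\dots$

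For large $\nu$, this $e$ violates (4) at some $z_\nu,v_\nu,R_\nu$ as in the statement. Put $x_\nu=a_\nu+t_\nu z_\nu$; then $I(x_\nu)\subseteq I(\bar a)$ for large $\nu$. Along a further subsequence, the violating index $k$ and the space $W^\circ$ in Definition 2.1 are fixed, $z_\nu\to z$, $v_\nu\to v$, and the associated unit vectors $\xi_\nu\in W^\circ$ tend to some $\xi$.

Dividing (5) by $t_\nu$, we obtain

$$(M_\nu+T_\nu)v_\nu\perp W^\circ,\qquad(M_\nu+T_\nu)^T\xi_\nu=0,\tag{6}$$

where

$$T_\nu:=t_\nu^{-1}\big(\nabla G(x_\nu)-\nabla G(a_\nu)\big)+\nabla q(z_\nu)+\nabla e(z_\nu)+R_\nu.$$

Since $G$ is $C^2$, the matrices $T_\nu$ converge to a matrix $T$ with $L+T=\nabla(P+q+e)(z)$. By (6), the vectors $M_\nu v_\nu=-\Pi T_\nu v_\nu$ and $M_\nu^T\xi_\nu=-T_\nu^T\xi_\nu$ are bounded. Fact (b) gives $v\in U$ and $\xi\in W$. Testing (6) against the sequences in (a) gives

$$(L+T)v\perp W,\qquad(L+T)^T\xi\perp U.$$

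So $v$ is $(W,U)$-singular for $\nabla(P+q+e)(z)$, while $\nabla^2e_k(z)(v,v)\ge-C$. This contradicts the choice of $e$. □

We now combine the local perturbations. Treating a fine grid one colour class at a time is an idea borrowed from Donaldson's estimated transversality [4].

**Theorem 2.1** *Let $f,g,h$ be $C^2$, let $(LICQ)$ hold, and let $Q\subseteq X$ be compact. There are $B,t_0>0$ such that, for every $0<t\le t_0$, some compactly supported $C^\infty$ map $e:\mathbb R^n\to\mathbb R^\ell$ satisfies*

$$|e|\le Bt^2,\qquad|\nabla e|\le t,\qquad|\nabla^2e_k|\le B\quad(k\in K),\tag{7}$$

*and no local vector minimum point $x\in Q$ of $(1_e)$ has a descent direction which is singular at $x$ for $\nabla(G+e)(x)$. In particular, at each such point either $(SMFRC)$ holds or the only descent direction is zero.*

**Proof.** By $(LICQ)$ and compactness, the KKT multipliers of $(1_e)$ at points of $Q$ are uniformly bounded over all $e$ with $|\nabla e|\le1$. Choose $C>0$ such that

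$$y\cdot\nabla^2G(x)(v,v)\le C\tag{8}$$

for all these multipliers $y$, all $x\in Q$ and all unit vectors $v$.

Colour $\mathbb Z^n$ by its $\kappa=3^n$ residue classes modulo $3$. We define finite sets $\mathcal E_c$ and numbers $\rho_c>0$ recursively for $c=1,\dots,\kappa$. Consider the finitely many functions

$$q(z)=\sum_{b\in\{-1,0,1\}^n}\tilde e^{\,b}(z-b),\qquad\tilde e^{\,b}\in\{0\}\cup\mathcal E_1\cup\dots\cup\mathcal E_{c-1}.\tag{9}$$

Apply Lemma 2.4 to each of them, with $C+\kappa$ in place of $C$ and with

$$\varepsilon_c:=\kappa^{-1}\min\{1,\rho_1,\dots,\rho_{c-1}\}.$$

Let $\mathcal E_c$ be the union of the resulting sets and $\rho_c$ the least of the resulting numbers. Put $t_0:=\min\{1,\rho_1,\dots,\rho_\kappa\}$.

Given $t\le t_0$, choose maps $e^b$, $b\in\mathbb Z^n$, in order of increasing colour. If the cube $t(b+\Gamma)$ misses $Q$, set $e^b=0$. Otherwise, let $c$ be the colour of $b$. Let $q^b(z)$ be the sum of the terms $e^{b+b'}(z-b')$ with $b'\in\{-1,0,1\}^n$ and $b+b'$ of colour less than $c$. This function has the form (9). Take the map $e^b\in\mathcal E_c$ given by Lemma 2.4 for $q=q^b$ and $a=tb$. Finally, define

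$$e(x):=t^2\sum_be^b(x/t-b).$$

The sum is finite, and terms of the same colour have disjoint supports. The sets $\mathcal E_c$ are finite and independent of $t$, and $\sum_c\varepsilon_c\le1$. Hence (7) holds with $B$ independent of $t$.

Let $x\in Q$. Write $x=t(b+z)$ with $z\in\Gamma$, and let $c$ be the colour of $b$. Then

$$\nabla e(x)=t\big(\nabla q^b(z)+\nabla e^b(z)+R\big),$$

where $R$ collects the later colours, so that $|R|\le\sum_{c'>c}\varepsilon_{c'}\le\rho_c$. Suppose that $v$ is singular at $x$ for $\nabla(G+e)(x)$. By Lemma 2.4, $\nabla^2e^b_k(z)(v,v)<-C-\kappa$ for all $k$. Each other colour contributes at most $1$, so $\nabla^2e_k(x)(v,v)<-C$.

Together with (8), this gives $y\cdot\nabla^2(G+e)(x)(v,v)<0$ for every KKT multiplier $y$ of $(1_e)$ at $x$. If $v$ is a descent direction, Theorem 1.2 shows that $x$ is not a local vector minimum point. The last assertion follows from Lemma 2.1. □

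**Remark 2.1** For these perturbed programs, one multiplier satisfies the second order condition for all descent directions at every local vector minimum point in $Q$, whatever the number of objectives. The constant $B$ depends on $f,g,h$ and $Q$, and the proof does not estimate it.

## 3 A lower bound on the second derivatives

In general, the last bound in (7) cannot be made small. Multiplier sets of large dimension may survive all perturbations with small first and second derivatives.

**Theorem 3.1** *Let $r\ge1$ be an integer, and suppose that $d:=n-m-p-\ell+r+1$ satisfies*

$$d\ge1,\qquad r(d+1)\le\ell-1.$$

*There are $\varepsilon>0$ and a program (1), with strongly convex quadratic objectives and linear constraints satisfying $(LICQ)$, with the following properties.*

*(i) If $e$ is $C^1$ and $|\nabla e|\le\varepsilon$ on the unit ball, then $(1_e)$ has a degenerate stationary point in the interior of that ball whose multiplier set has dimension at least $r$.*

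*(ii) This point is a local vector minimum point if all $f_k+e_k$ are convex on the ball. This is so whenever every $\nabla e_k$ is $1$-Lipschitz there.*

**Proof.** Write $x=(u,w,s,\tau)\in\mathbb R^d\times\mathbb R^{\ell-1-r}\times\mathbb R^m\times\mathbb R^p$. Since $rd\le\ell-1-r$, we can denote by $w^1,\dots,w^r\in\mathbb R^d$ the first $r$ blocks of $w$. Let $(a_k,b_k)\in\mathbb R^{\ell-1-r}\times\mathbb R^r$, $k\in K$, be the vertices of a simplex contained in the closed unit ball and having the origin in its interior. Set $g(x)=-s$, $h(x)=\tau$ and

$$f_k(x):=|x|^2+a_k\cdot w+\sum_{j=1}^rb_{kj}\,u\cdot w^j+\sum_{j=1}^ms_j.$$

The bilinear term has modulus at most $|u||w|\le|x|^2/2$. Hence $f_k-|x|^2/2$ is convex.

Let $\theta(a,b)$ be the barycentric coordinates of $(a,b)$ in the simplex. Fix $0<\gamma<1/2$ such that they are positive for $|(a,b)|\le2\gamma$. Let $b^0=0$, and let $b^1,\dots,b^r$ be $\gamma$ times the standard basis of $\mathbb R^r$.

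We take $\omega=(u,w^1,\dots,w^r,a^0,\dots,a^r)$ as unknowns, with $a^i\in\mathbb R^{\ell-1-r}$, and set all remaining coordinates of $x$ equal to zero. Consider the square system

$$\sum_k\theta_k(a^i,b^i)\,\nabla_{(u,w)}(f_k+e_k)(x)=0,\qquad i=0,\dots,r.\tag{10}$$

For $e=0$ it is linear in $\omega$:

$$2u+\sum_jb^i_jw^j=0,\qquad2w+a^i+(b^i_1u,\dots,b^i_ru,0)=0,\qquad i=0,\dots,r.$$

These equations give successively $u=0$, $w^i=0$ and $a^i=0$. Thus (10) has the form $T\omega+E(\omega)=0$, where $T$ is invertible and independent of $e$, and $E$ is continuous with $|E|\le(r+1)\varepsilon$ on $\{|\omega|\le\gamma\}$.

Choose $0<\varepsilon<1$ with $(r+1)\varepsilon|T^{-1}|\le\gamma$. Brouwer's theorem, applied to $-T^{-1}E$, gives a solution with $|\omega|\le\gamma$. The corresponding $x$ is feasible, and all inequalities are active at it. Put $\theta^i=\theta(a^i,b^i)$ and

$$\lambda^i_j:=1+\sum_k\theta^i_k\frac{\partial e_k}{\partial s_j}(x)>0,\qquad\mu^i_j:=-\sum_k\theta^i_k\frac{\partial e_k}{\partial\tau_j}(x).$$

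We obtain $r+1$ KKT multipliers of $(1_e)$. They are affinely independent because the $b^i$ are, and hence linearly independent because $\sum_k\theta^i_k=1$. Therefore

$$\operatorname{rank}\nabla(G+e)(x)\le N-r-1=n-d<n.$$

Any vector in the kernel of this matrix is a descent direction, which proves (i).

If the $f_k+e_k$ are convex on the ball, the KKT conditions show that $x$ minimizes $\theta^0\cdot(f+e)$ over the feasible points of the ball. So $x$ is a local vector minimum point. If $\nabla e_k$ is $1$-Lipschitz there, then $e_k+|x|^2/2$ is convex, and so is $f_k+e_k$. □

**Remark 3.1** For this program, with $Q$ the feasible part of the closed unit ball, the constant in Theorem 2.1 must satisfy $B>1$. The program also shows that Theorem 2.1 cannot be extended to all stationary points, and that its perturbations cannot in general preserve convexity.

## 4 Generic uniqueness of KKT multipliers

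For $0\le\alpha\le1$, let $\mathcal F^\alpha$ be the completion of $C^\infty(\mathbb R^n,\mathbb R^\ell)$ for the seminorms

$$\max_{|x|\le r}\big(|f(x)|+|\nabla f(x)|\big)+\sup_{|x|,|x'|\le r,\ x\ne x'}\frac{|\nabla f(x)-\nabla f(x')|}{|x-x'|^\alpha},\qquad r=1,2,\dots$$

Thus $\mathcal F^0=C^1$ and $\mathcal F^1=C^2$, and the intermediate spaces are the little Hölder spaces. All are Fréchet spaces. A property is *generic* if it holds on a countable intersection of open dense sets.

**Theorem 4.1** *Let $g,h$ be $C^2$ and satisfy $(LICQ)$, and let $0\le\alpha<1$. For generic $f\in\mathcal F^\alpha$, no local vector minimum point of (1) is degenerate.*

**Proof.** Let $\mathcal B_r$ be the set of $f\in\mathcal F^\alpha$ for which there are $x\in X$ with $|x|\le r$ and a vector $v$, singular at $x$ for $\nabla G(x)$, such that

- no $x'\in X$ with $|x'-x|<1/r$ has $f_k(x')<f_k(x)$ for all $k$;
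- $\nabla f(x)v\le0$, $\nabla h(x)v=0$, and $\nabla g_i(x)v\le0$ whenever $g_i(x)>-1/r$.

These conditions are closed in $(f,x,v)$, and $(x,v)$ ranges in a compact set. Hence $\mathcal B_r$ is closed. By Lemma 2.1, every $f$ with a degenerate local vector minimum point belongs to some $\mathcal B_r$.

For $f\in C^\infty$, Theorem 2.1 with $Q=\{x\in X:|x|\le r\}$ gives $f+e\notin\mathcal B_r$. By (7),

$$|\nabla e(x)-\nabla e(x')|\le\min\{2t,\ \ell B|x-x'|\}\le(2t)^{1-\alpha}(\ell B)^\alpha|x-x'|^\alpha.$$

Thus $e\to0$ in $\mathcal F^\alpha$ as $t\to0$, and $\mathcal B_r$ is nowhere dense. □

We can now find exactly when $(SMFRC)$ holds generically at all local vector minimum points. The sufficiency part for $\alpha=1$ is the classical transversality count (compare [7, 8]), which we include with constraints.

**Theorem 4.2** *Let $\ell\ge2$, $m\ge0$, $0\le p\le n$ and $0\le\alpha\le1$, and put*

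$$n_\alpha:=\begin{cases}\ell+m+p-1,&0\le\alpha<1,\\ 2\ell+m+p-3,&\alpha=1.\end{cases}$$

*(i) If $n\ge n_\alpha$, then for all $C^2$ constraints satisfying $(LICQ)$ and generic $f\in\mathcal F^\alpha$, the condition $(SMFRC)$ holds at every local vector minimum point.*

*(ii) If $n<n_\alpha$, there are affine constraints satisfying $(LICQ)$ and a nonempty open set of $f\in\mathcal F^\alpha$ for which $(SMFRC)$ fails at some local vector minimum point.*

**Proof.** (i) Let $\alpha<1$. Two distinct elements of $M_+(x)$ are linearly independent. Their existence implies $\operatorname{rank}\nabla G(x)\le N-2\le n-1$, and hence $D(x)\ne\{0\}$. So every stationary point at which $(SMFRC)$ fails is degenerate, and Theorem 4.1 applies.

Let $\alpha=1$. Let $\mathcal C_r$ be the closed set of $f$ for which, at some $x\in X$ with $|x|\le r$, the gradients of the objectives, the active inequalities and the equalities satisfy two independent linear relations. It suffices to show that $\mathcal C_r$ has empty interior.

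Each nonempty set $X_A:=\{x\in X:I(x)=A\}$ is a $C^2$ manifold of dimension $d_A=n-p-|A|\ge2\ell-3$. By $(LICQ)$, two independent relations at $x\in X_A$ have independent $\theta$-parts. They force $\nabla f(x)$ to have rank $j\le\ell-2$ on the tangent space of $X_A$.

For fixed $f$, $A$ and $j$, consider the pairs $(x,R)\in X_A\times\mathbb R^{\ell\times n}$ such that $\nabla f(x)+R$ has rank $j$ on that tangent space. They form a $C^1$ manifold of dimension

$$d_A+\ell n-(\ell-j)(d_A-j)\le\ell n-d_A+2\ell-4<\ell n.$$

Its projection to $\mathbb R^{\ell\times n}$ has measure zero. Thus, for almost every $R$, the map $x\mapsto f(x)+Rx$ lies outside $\mathcal C_r$.

(ii) Suppose first that $n<\ell+m+p-1$, and put $a=\min\{m,n-p\}$. Let $g_i=-x_i$ for $i\le a$ and $g_i=-1$ for $i>a$, and let $h$ consist of the last $p$ coordinates. Take $f_k=|x|^2+x_1+\dots+x_a$ for every $k$.

Suppose that $|\nabla e|\le1/2$ on the unit ball, and let $\phi$ be the mean of the functions $f_k+e_k$. At feasible points of the unit sphere, $\phi\ge\phi(0)+1/2$. Hence a minimizer $x$ of $\phi$ over the feasible part of the ball has $|x|<1$, and it is a local vector minimum point of $(1_e)$.

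This point has a multiplier with $\theta_k=1/\ell$ for all $k$ and $\lambda_i=\partial\phi(x)/\partial x_i\ge1/2$ for $i\le a$. The condition $(SMFRC)$ would then require $\ell-1+a+p>n$ linearly independent vectors in $\mathbb R^n$, so it fails.

In the remaining case, $\alpha=1$ and $\ell+m+p-1\le n\le2\ell+m+p-4$. Then Theorem 3.1 applies with $r=1$, since $1\le d\le\ell-2$. □

The contrast between flexibility in low regularity and rigidity in $C^2$ is reminiscent of the $h$-principle [6] and of the simplification of singularities by wrinkling [5]. Here the degenerate stationary points may persist under $C^1$-small perturbations, but they cease to be optimal.

**Example 4.1** Let $n=20$, $\ell=21$ and $m=p=0$. Theorem 3.1 applies with $r=d=4$. It gives a $C^2$-open set of objectives, each having a local vector minimum point whose multiplier set has dimension at least four. By Theorem 4.2, generic uniqueness in $C^2$ allows at most $11$ objectives in these $20$ variables. Nevertheless, for every $0\le\alpha<1$, a generic $f\in\mathcal F^\alpha$ with $21$ objectives has unique multipliers at all its local vector minimum points. With $22$ objectives this is no longer true.
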